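# Recharging Bandits with Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Recharging Bandits problem of Immorlica and Kleinberg, each of $n$ arms has an unknown mean payout that grows concavely while the arm rests. For every fixed $\varepsilon>0$ we give a polynomial-time algorithm that earns a $1-\varepsilon$ fraction of the optimum, less a total of $\tilde O(n^2/\varepsilon^2)$, however long it runs. The previous bound over $T$ steps was $\tilde O(n^2\varepsilon^{-O(1/\varepsilon)}\sqrt T)$. We then prove a matching lower bound. This determines the minimax regret up to logarithmic factors for all small $\varepsilon$, including $\varepsilon=0$, where it is $\tilde\Theta(n^{4/3}T^{2/3})$.**

*Good things come to those who wait.*

## I. Introduction

Many repeated decisions involve options that gain value while they are left alone. A web page accumulates updates between crawls, and a listener regains her appetite for a song between plays. A decision maker who does not know how quickly each option recovers must find out by experiment. These experiments are slow, because observing the effect of a long rest requires a long rest.

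Immorlica and Kleinberg [9] formalized this situation as *Recharging Bandits*. One of $n$ arms is pulled in each step. If arm $i$ has rested for $d$ steps, it pays a random amount in $[0,d]$ with mean $H_i(d)$, where $H_i$ is unknown, concave and non-decreasing. The benchmark, OPT, is the best long-run average payout of any schedule. They gave a PTAS for the case of known $H_i$, called *Recurrent Scheduling*, and used it to build a learning algorithm whose expected average payout over $T$ steps is at least

$$(1-\varepsilon)\mathrm{OPT}-O\left(\frac{n^2\log n}{\varepsilon^{O(1/\varepsilon)}}\sqrt{\frac{\log T}{T}}\right).$$

Our main result, Theorem V.1, improves this guarantee in the same model to

$$(1-\varepsilon)\mathrm{OPT}-O\left(\frac{n^2\log^4(n/\varepsilon)}{\varepsilon^2\,T}\right).$$

The dependence on $1/\varepsilon$ falls from exponential to quadratic, and the total additive loss no longer grows with $T$. The algorithm knows neither $T$ nor OPT, and it runs in polynomial time for each fixed $\varepsilon$.

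The $\sqrt T$ rate in [9] was justified by comparison with the lower bound for ordinary two-armed bandits. That lower bound concerns $\varepsilon=0$. For $\varepsilon=0$, however, recharging arms are strictly harder than ordinary ones, as the following informal example suggests.

**Example I.1.** *One arm pays $1/2$ on every pull. A second arm, pulled after delay $d$, pays $d$ with probability $1/2$ and nothing otherwise. The second arm yields $1/2$ per step however rarely it is pulled, so pulling it every $D$ steps wastes order $T/D$ on displaced pulls of the first. Waiting much longer is risky, because the rate of the second arm might drop by a few multiples of $1/D$ beyond delay $D$. Detecting such a drop takes about $D^2$ long-delay samples, and only $T/D$ of them fit in the horizon. When $D\approx T^{1/3}$, either choice risks a loss of order $T^{2/3}$.*

Theorem VI.1 turns this example into a lower bound. Let $R(n,T,\varepsilon)$ be the minimax expected shortfall of the total payout from $(1-\varepsilon)T\cdot\mathrm{OPT}$. For all $n\ge2$, $T\ge1000n$ and $0\le\varepsilon\le1/320$, we obtain

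$$R(n,T,\varepsilon)=\tilde\Theta\left(\min\left\{\frac{n^2}{\varepsilon^2},\ n^{4/3}T^{2/3}\right\}\right).$$

The upper and lower bounds differ by the fourth power of a logarithm, a gap that we leave open.

*Recharging Bandits:* Like [9], we work in phases and plan each phase optimistically. Our phases have length $L=\Theta(n/\varepsilon)$. Learning the payout of one arm at one delay near $L$ costs roughly $L/\varepsilon$. A geometric grid of delays has about $1/\varepsilon$ points near $L$, so learning each grid point separately would suggest a total cost of $n^2/\varepsilon^3$. Two ideas remove the extra factor.

First, we show that the rate $H_i(d)/d$ can fall steeply at the delays used by a schedule only to the extent that the schedule is suboptimal, since a steep fall makes it profitable to insert another pull. The delays can therefore be divided into few *cells*, in such a way that errors within cells cost at most half of the regret plus a negligible term.

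Second, the algorithm does not need to find these cells, which depend on the unknown functions. It keeps every concave function that agrees with the data on every interval of delays. The planner may sample a cell at very uneven locations, but concavity ensures that the confidence bound can be loose in only logarithmically many undersampled parts of the cell.

*Recurrent Scheduling:* Our upper confidence bounds need not be concave, so we cannot call the PTAS of [9] as a black box. In §IV we give a self-contained variant that accepts them. It is a supporting tool, and it takes from [9] the division into big and small arms, the deletion of intermediate arms, and the mixing of two patterns. Its running time is $2^{(1/\varepsilon)^{O(1/\varepsilon)}}\mathrm{poly}(n)$, which is still doubly exponential in $1/\varepsilon$.

The closest earlier work falls into three groups.

*Delay-dependent payouts:* Later papers have mostly replaced concavity with other assumptions and required bounded payouts [1, 2, 16]. For bounded monotone payouts, Simchi-Levi, Zheng and Zhu [18] obtain $\tilde O(n\sqrt T)$ regret against a constant-factor benchmark. Papadigenopoulos, Caramanis and Shakkottai [15] obtain sublinear regret against a $1-1/e$ fraction of the optimum when recovery times are bounded. Palma Foster and Tardos [14] show that generic no-regret learners are $0.77$-competitive under geometric recharge. These results do not cover the unbounded payouts of [9], and we know of no earlier improvement to the regret bound in that model.

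*Periodic scheduling:* Kleinberg and Mishra [10] prove that Recurrent Scheduling is NP-hard and give an efficient approximation scheme for the related pinwheel problem. Our planner rounds periods to a few families of the form $q2^h$, as in [7, 18], and packs each family by the divisibility argument of Holte et al. [8].

*Relaxed benchmarks and shape constraints:* In ordinary bandits, tolerating slightly suboptimal play is known to reduce regret, sometimes to a constant [6, 13]. Confidence bands built from multiscale tests under a shape constraint go back to Dümbgen [5], and were used for isotonic contextual bandits by Chatterjee and Sen [3]. Dyadically spaced points are used to exploit concavity in [4]. Our count of loose confidence bounds is in the spirit of eluder dimension [17], and allowing coarser cells at worse actions is the principle behind zooming [11]. The standard probabilistic tools we use can be found in [12].

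## II. Model

There are $n\ge2$ arms. Each $H_i$ is concave and non-decreasing on the non-negative integers, with $H_i(0)=0$ and $H_i(1)\le1$. In each step the learner pulls one arm or idles, and we denote idling by $\perp$. The *delay* of a pull is the time since the previous pull of that arm, or since time $0$ if there was none. A pull of arm $i$ with delay $d$ pays an amount in $[0,d]$ whose mean, conditional on the past, is $H_i(d)$. This is the model of [9, §V], except that we do not need payouts to be independent. They will be independent in our lower bound.

Let OPT be the supremum, over infinite schedules, of the limit superior of the average mean payout. The *rate* $f_i(d)=H_i(d)/d$ is non-increasing, and

$$f_i(d)\le H_i(1)\le \mathrm{OPT}\le\sum_j H_j(1)\le n. \tag{1}$$

We assume $\mathrm{OPT}>0$, since otherwise there is nothing to learn. The *$\varepsilon$-regret* of an algorithm is $(1-\varepsilon)T\cdot\mathrm{OPT}$ minus its expected total payout in $T$ steps. The quantity $R(n,T,\varepsilon)$ is the infimum over algorithms of the supremum over instances of the $\varepsilon$-regret.

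Call a function $U$ *admissible* if $U(0)=0$, $U(d)$ is non-decreasing, and $U(d)/d$ is non-increasing. Admissible functions are subadditive, and each $H_i$ is admissible.

Let $U=(U_i)$ be admissible functions and let $w$ be a finite word of arms and idle steps. Write $\mathrm{lin}_U(w)$ for the sum of $U_i(\text{delay})$ over the pulls when $w$ is played once, starting at time $1$. When $w$ is read cyclically, each occurrence of an arm $i$ defines a *gap* $(i,d)$, whose *length* $d$ is the distance back to the preceding occurrence of $i$. Write $\mathrm{cyc}_U(w)=\sum_{(i,d)\in w}U_i(d)$, counting gaps with multiplicity. Then $\mathrm{lin}_U(w)\le\mathrm{cyc}_U(w)$, and repeating $w$ forever shows that

$$\mathrm{cyc}_H(w)\le |w|\cdot\mathrm{OPT}. \tag{2}$$

The first lemma lets us cut a schedule into short pieces. It plays the role of Lemmas II.2 and II.3 in [9].

**Lemma II.1.** *Let the word $b$ list each arm of a set $B$ once, and let $z=z^1\cdots z^Q$ be a word over $B\cup\{\perp\}$, divided into windows $z^j$. For admissible $U$, we have $\mathrm{lin}_U(z)\le\sum_j\mathrm{lin}_U(z^jb)$.*

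*Proof:* Associate the interval $(\tau-d,\tau]$ with a pull at time $\tau$ that has delay $d$. Cut these intervals at the window boundaries. By subadditivity, their total value does not decrease. A piece for arm $i$ in window $j$ that ends with a pull of $i$ is exactly the interval of that pull in $z^jb$. There is at most one other piece for $i$ in that window, and it is contained in the interval of the pull of $i$ in $b$. ∎

Apply the lemma to long prefixes of near-optimal schedules, with windows of length $\ell-n$. It follows that for every $\ell>n$ there is a word $w$ of length $\ell$, ending in $1\,2\cdots n$, with

$$\mathrm{lin}_H(w)\ge(\ell-n)\,\mathrm{OPT}. \tag{3}$$

In particular, the best expected total payout in $T$ steps lies between $(T-n)\mathrm{OPT}$ and $T\cdot\mathrm{OPT}$.

The second lemma relates the shape of the rates to regret. Let $t(d)$ be the largest power of two that is at most $d$. Define the *drop* and the *steepness* of arm $i$ at delay $d$ by

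$$\delta_i(d)=f_i(t(d))-f_i(d),\qquad s_i(d)=\big(\delta_i(d)-\mathrm{OPT}/d\big)_+ .$$

**Lemma II.2.** *Every word $w$ satisfies $\sum_{(i,d)\in w}d\,s_i(d)\le|w|\cdot\mathrm{OPT}-\mathrm{cyc}_H(w)$.*

*Proof:* Consider a gap $(i,d)$ with $s_i(d)>0$, and put $t=t(d)$, so that $0<d-t<t$. Insert a new step, pulling $i$, after the $t$-th step of this gap. Do this for all such gaps at once, ordering coincident insertions arbitrarily. Each selected gap becomes two gaps, of lengths at least $t$ and $d-t$, and no other gap shrinks. Moreover,

$$H_i(t)+H_i(d-t)\ge d f_i(t)=H_i(d)+d\,\delta_i(d).$$

If there are $m$ insertions, then (2) applied to the new word gives

$$\mathrm{cyc}_H(w)+\sum_{\text{selected }(i,d)}d\,\delta_i(d)\le(|w|+m)\,\mathrm{OPT}.$$

Rearranging proves the lemma. ∎

## III. Concave Confidence Bounds

Throughout §§III–V, fix an integer $r\ge10$ and let $L=nr$. All implied constants are absolute. We begin with the partition of the delays $[L]=\{1,\dots,L\}$, which is used only in the analysis.

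**Lemma III.1.** *For each arm $i$, the set $[L]$ can be partitioned into intervals, called cells, with the following properties.*

1. *Each cell lies in a block $[t,2t)$, where $t$ is a power of two.*
2. *There are $O(r\log L+\log^2L)$ cells $J$, and $\sum_J\max J=O(L\log L)$.*
3. *Let $\omega_i(d)$ be the difference between the largest and smallest values of $f_i$ on the cell containing $d$. Then*

$$\omega_i(d)\le\mathrm{OPT}\left(\frac2{rd}+\frac1L\right)+\frac{s_i(d)}6 .$$

*Proof:* Fix a block $[t,2t)\cap[L]$ and let $k=\min\{r,\lceil L/t\rceil\}$. On this block, $\varphi(d)=t\,\delta_i(d)/\mathrm{OPT}$ is non-decreasing, and it lies in $[0,L]$ by (1). Take as cells the non-empty preimages under $\varphi$ of the intervals

$$\left[\tfrac jk,\tfrac{j+1}k\right)\quad(0\le j<2k),\qquad\left[2\left(\tfrac{13}{12}\right)^j,\ 2\left(\tfrac{13}{12}\right)^{j+1}\right)\quad(j\ge0).$$

The block has at most $2k+O(\log L)$ cells, each with maximum below $2t$. Summing over blocks gives property 2.

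On a cell of the first kind, $\omega_i(d)\le\mathrm{OPT}/(tk)\le\mathrm{OPT}\,(2/(rd)+1/L)$. On a cell of the second kind, $\omega_i(d)\le\delta_i(d)/12$. On such a cell we also have $\delta_i(d)\ge2\,\mathrm{OPT}/d$, so $s_i(d)\ge\delta_i(d)/2$. Property 3 follows in both cases. ∎

We now describe the confidence bounds. The learner records pulls whose delays lie in $[L]$. For an interval $I\subseteq[L]$, the *samples in $I$* of arm $i$ are its recorded pulls with delay in $I$. Let $X_i(I)$ be the sum of payout divided by delay over these samples. For a function $G$, let $M_i(I;G)$ be the sum of $G(d)/d$ over their delays $d$.

Put $\beta=\lceil\ln(2L^3)\rceil$. Let $\mathcal C_i$ be the set of concave non-decreasing functions $G$ on $\{0,\dots,L\}$ that satisfy $G(0)=0$, $G(1)\le1$, and

$$|X_i(I)-M_i(I;G)|\le\frac{M_i(I;G)}r+\beta r\qquad\text{for every interval }I\subseteq[L]. \tag{4}$$

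Define

$$U_i(d)=\max_{G\in\mathcal C_i}G(\min\{d,L\}), \tag{5}$$

with $U_i=0$ if $\mathcal C_i$ is empty. Each value of $U_i$ is the optimum of a linear program with $L$ variables and $O(L^2)$ constraints. A maximum of admissible functions is admissible, so $U_i$ is admissible. Also $U_i(d)\le d$.

The multiplicative slack in (4) allows one confidence level to serve for all time.

**Lemma III.2.** *Let $\mathcal E$ be the event that, for every $i$ and at all times, $\mathcal C_i$ contains the restriction of $H_i$ to $\{0,\dots,L\}$. Then $\Pr[\mathcal E]\ge1-1/r$.*

*Proof:* If $Z\in[0,1]$ has mean $f$ and $|\lambda|\le1$, then $\mathbb E e^{\lambda Z}\le1+f(e^\lambda-1)\le e^{(\lambda+\lambda^2)f}$. Fix $i$ and $I$, and write $X=X_i(I)$ and $M=M_i(I;H_i)$. As time advances, $\exp(\lambda(X-M)-\lambda^2M)$ is therefore a non-negative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\beta$ is at most $e^{-\beta}$. If it stays at most $e^\beta$ for both $\lambda=\pm1/r$, then (4) always holds for $I$ and $H_i$. A union bound gives failure probability at most $2nL^2e^{-\beta}\le1/r$. ∎

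For a point $a$ of a cell $J$, the *shells* of $a$ are the intervals $\{d\in J:2^l\le a-d<2^{l+1}\}$ for $l\ge0$. They partition the part of $J$ below $a$, and $O(\log L)$ of them are non-empty.

**Lemma III.3.** *Assume $\mathcal E$. Let $J$ be a cell of arm $i$, let $a\in J$, and suppose that $J\cap[1,a]$ and $J\cap[a,L]$ each contain at least $K\ge1$ samples. Let $d\in J$. If $d\ge a$, or if the shell containing $d$ has at least $K$ samples, then*

$$\frac{U_i(d)}d\le\left(1+\frac{40}r\right)f_i(d)+3\omega_i(d)+\frac{20\beta r}K .$$

*Proof:* Fix $G\in\mathcal C_i$, and let $g(x)=G(x)/x$, which is non-increasing. Let $f_-$ and $f_+$ be the minimum and maximum of $f_i$ on $J$, and put

$$\omega=f_+-f_-,\qquad\eta=\frac{4f_+}r+\frac{4\beta r}K .$$

For an interval $I\subseteq J$, write $M=M_i(I;H_i)$ and $M'=M_i(I;G)$. Both functions satisfy (4), so $|M'-M|\le(M+M')/r+2\beta r$. This implies $|M'-M|\le4M/r+4\beta r$. Hence, if $I$ has at least $K$ samples, the average of $g$ over their delays lies in $[f_--\eta,\ f_++\eta]$.

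Applying this on both sides of $a$, and using the monotonicity of $g$, gives

$$f_--\eta\le g(a)\le f_++\eta .$$

If $d\ge a$, then $g(d)\le f_++\eta$. Otherwise the shell of $d$ has at least $K$ samples, so it contains a point $c$ with $g(c)\le f_++\eta$. If $d\ge c$, then again $g(d)\le f_++\eta$.

In the remaining case $d<c<a$. Since $c$ and $d$ share a shell, $\rho=(c-d)/(a-c)$ is at most $1$. The concave function $F(x)=G(x)-(f_++\eta)x$ satisfies $F(c)\le0$ and $F(a)\ge-a(\omega+2\eta)$. Therefore

$$F(d)\le(1+\rho)F(c)-\rho F(a)\le a(\omega+2\eta)\le2d(\omega+2\eta),$$

where the last step holds because $a$ and $d$ share a block.

In every case, then, $g(d)\le f_++2\omega+5\eta\le f_i(d)+3\omega+5\eta$. Finally, $f_+\le2f_i(d)$, because $H_i$ is non-decreasing and $J$ lies in one block. Substituting for $\eta$ and maximizing over $G$ completes the proof. ∎

## IV. Polynomial-Time Approximation Scheme

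A *plan* is a word of length $L$ that ends in $1\,2\cdots n$. This section shows how to compute a plan that is nearly optimal according to the confidence bounds. Running times suppress factors polynomial in the bit length of the numbers involved.

**Proposition IV.1.** *Given admissible functions $U_i$ that are constant from $L$ onward, one can compute in time $2^{r^{O(r)}}\mathrm{poly}(n)$ a plan $w$ with the following property. For every instance $H$ with $H_i\le U_i$ on $[L]$ for all $i$,*

$$\mathrm{cyc}_U(w)\ge(1-9/r)\,L\cdot\mathrm{OPT}.$$

Put $L'=(1+4/r)L$. For positive integers $p$ and $k$, let $D_p(k)$ be the smallest number that is at least $L'/k$ and has the form $pq2^h$, with integers $r\le q<2r$ and $h\ge0$. Consecutive numbers of this form have ratio at most $1+1/r$, so

$$L'/k\le D_p(k)\le\max\{pr,\ (1+1/r)L'/k\}. \tag{6}$$

**Definition IV.2.** *A structured schedule consists of a word $\pi$ of length $p\le r^{4r}$, a set $S$ of arms absent from $\pi$, and positive integers $(k_i)_{i\in S}$ with sum at most $L$, such that the number of idle steps in $\pi$ satisfies*

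$$\mathrm{idle}(\pi)\ge r+\frac p{L'}\sum_{i\in S}k_i. \tag{7}$$

*Its value is*

$$\frac{\mathrm{cyc}_U(\pi)}p+\sum_{i\in S}\frac{U_i(D_p(k_i))}{D_p(k_i)}.$$

**Lemma IV.3.** *If $H_i\le U_i$ on $[L]$ for all $i$, some structured schedule has value at least $(1-7/r)\mathrm{OPT}$.*

*Proof:* By (3), there is a plan $w^*$ with $\mathrm{cyc}_H(w^*)\ge(1-1/r)L\cdot\mathrm{OPT}$. Let $k_i\ge1$ be its number of pulls of arm $i$. Let $G_i$ be the piecewise-linear extension of $d\mapsto H_i(\min\{d,L\})$. Then $G_i$ is concave and non-decreasing, $G_i\le U_i$ at all integers, and $\mathrm{cyc}_G(w^*)=\mathrm{cyc}_H(w^*)$.

For some $m\in\{1,r^4,\dots,r^{4(r-1)}\}$, the arms with $m\le L/k_i<mr^4$ earn at most a $1/r$ fraction of $\mathrm{cyc}_G(w^*)$. Discard them. Call an arm *big* if $L/k_i<m$ and *small* if $L/k_i\ge mr^4$. There are fewer than $m$ big arms. Let $b$ list the big arms, let $S$ be the set of small arms, and let $z$ be $w^*$ with every arm that is not big replaced by $\perp$. Put

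$$v=\mathrm{cyc}_G(z)/L,\qquad y=\sum_{i\in S}k_i/L .$$

At least a $y$ fraction of $z$ is idle.

Cut the infinite repetition of $z$ into windows $z^1,z^2,\dots$ of length $mr$. The sequence of windows is periodic. By Lemma II.1 applied to long prefixes, the average over one period of the points

$$\big(\mathrm{lin}_G(z^jb),\ \mathrm{idle}(z^j)\big)\in\mathbb R^2$$

is at least $(mrv,\,mry)$ in both coordinates. Move this average in direction $(1,1)$ to the boundary of the convex hull of the points. This yields a convex combination of just two of them, say windows $j$ and $j'$ with weights $\lambda$ and $1-\lambda$, that is still at least $(mrv,\,mry)$.

Let $\pi$ consist of $\lceil\lambda r\rceil$ copies of $z^jb$, then $\lceil(1-\lambda)r\rceil$ copies of $z^{j'}b$, and then $r$ idle steps. Its length satisfies

$$p\le(r+1)(mr+m)+r\le(1+4/r)mr^2\le mr^3\le r^{4r}.$$

In particular $mr^2\ge pL/L'$. Since $\mathrm{idle}(\pi)\ge r+mr^2y$, condition (7) holds. Concatenation does not shorten delays, so

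$$\mathrm{cyc}_U(\pi)/p\ \ge\ mr^2v/p\ \ge\ \mathrm{cyc}_G(z)/L'.$$

A small arm has $L'/k_i\ge mr^4\ge pr$, so (6) gives

$$\frac{U_i(D_p(k_i))}{D_p(k_i)}\ge\frac{k_i\,G_i(L/k_i)}{(1+1/r)L'} .$$

By Jensen's inequality, the numerator on the right is at least the contribution of arm $i$ to $\mathrm{cyc}_G(w^*)$. The value of the structured schedule is therefore at least

$$\frac{(1-1/r)^2}{(1+1/r)(1+4/r)}\,\mathrm{OPT}\ge(1-7/r)\,\mathrm{OPT}.\qquad∎$$

**Lemma IV.4.** *A structured schedule of value $V$ can be converted, in time $\mathrm{poly}(p,L)$, into a plan $w$ with $\mathrm{cyc}_U(w)\ge(1-1/r)^2LV$.*

*Proof:* Repeat $\pi$ forever. Each idle position of $\pi$ gives a free residue class modulo $p$, which we call a *lane*. We will give each $i\in S$ a residue class modulo $D_p(k_i)$ inside a lane.

For each $q\in[r,2r)$, process the arms with $D_p(k_i)=pq2^h$ in increasing order of $h$, filling one lane at a time. Every modulus already used in the current lane divides the current modulus. The unused part of the lane is thus a union of residue classes of the current modulus, and a new lane is needed only when the current one is full. Arm $i$ occupies a $p/D_p(k_i)$ fraction of a lane. In total we use at most $r+\sum_{i\in S}p/D_p(k_i)$ lanes, and these are available by (6) and (7).

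The pattern $\pi$ and each arm of $S$ now repeat with periods at most $D^*=\max\{pr,2L'\}$. Let $\ell$ be the least multiple of $L-n$ that is at least $2rD^*$. The prefix $z$ of length $\ell$ satisfies $\mathrm{lin}_U(z)\ge(\ell-2D^*)V\ge(1-1/r)\ell V$. Cut $z$ into windows of length $L-n$ and append $1\,2\cdots n$ to each. By Lemma II.1, the best of the resulting plans has $\mathrm{cyc}_U(w)\ge(1-1/r)(L-n)V=(1-1/r)^2LV$. ∎

*Proof of Proposition IV.1:* By the two lemmas, it suffices to find a structured schedule of maximum value. Enumerate the $2^{r^{O(r)}}$ possible words $\pi$, with placeholders in place of the names of arms. For each word, process the arms in order by dynamic programming. An arm may be unused, fill one unfilled placeholder, or join $S$ with some $k_i\in[L]$. Its contribution to the value depends only on this choice. The state records the set of filled placeholders and the sum of the $k_i$, so there are at most $2^p(L+1)$ states per arm. Take the best final state in which all placeholders are filled and (7) holds. ∎

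## V. Learning Results

The learning algorithm combines the confidence bounds of §III with the planner of §IV.

**Algorithm 1** Optimistic planning for Recharging Bandits

1. Set $r\leftarrow\lceil120/\varepsilon\rceil$ and $L\leftarrow nr$.
2. Pull arms $1,\dots,n$ without recording the payouts.
3. In each subsequent phase of $L$ steps:
   - Compute the functions $U_i$ from the recorded pulls, using (5).
   - Compute a plan $w$ using Proposition IV.1.
   - Play $w$ and record every pull.

Every phase is preceded by $1\,2\cdots n$ and ends in the same way. The delays realized in a phase are therefore exactly the gap lengths of its plan. For each arm these lengths sum to $L$.

**Theorem V.1.** *For every $\varepsilon\in(0,1)$ and every $T$, the expected total payout of Algorithm 1 in $T$ steps is at least*

$$(1-\varepsilon)\,T\cdot\mathrm{OPT}-O\left(\frac{n^2}{\varepsilon^2}\log^4\frac n\varepsilon\right).$$

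*Each phase takes time $2^{(1/\varepsilon)^{O(1/\varepsilon)}}\mathrm{poly}(n)$.*

To prove the theorem, define the *surplus* of a gap $(i,d)$ played in some phase as

$$x=\left(\frac{U_i(d)}d-\Big(1+\frac{40}r\Big)f_i(d)-3\omega_i(d)\right)_+\in[0,1],$$

where $U_i$ is the bound used in that phase. Let $A(\Delta)$ be the total length of the gaps with surplus greater than $\Delta$, over all arms and all phases completed by time $T$.

**Lemma V.2.** *On the event $\mathcal E$, we have $A(\Delta)=O(nrL\log^3L\,/\,\Delta)$ for every $\Delta>0$.*

*Proof:* We may assume $\Delta<1$. Put $K=\lceil20\beta r/\Delta\rceil$, and fix an arm $i$ and one of its cells $J$. For an interval $I\subseteq J$, call a phase *early for $I$* if $I$ has fewer than $2K$ samples when the phase begins.

Consider the gaps of $i$ with length in $I$ that are played in phases early for $I$. Fewer than $2K$ of them precede the last such phase, and those in the last such phase have total length at most $L$. Their total length is thus at most $2K\max J+L$.

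At the start of the first phase that is not early for $J$, if there is one, let $a$ be the $K$-th smallest recorded delay in $J$. From then on, $J\cap[1,a]$ and $J\cap[a,L]$ each have at least $K$ samples. By Lemma III.3, a gap played from then on, with length in $J$ and surplus greater than $\Delta$, has its length in a shell of $a$ for which the current phase is early.

Apply the bound above to $J$ and to each shell of $a$. The cell contributes $O(\log L)\cdot(K\max J+L)$ to $A(\Delta)$. By Lemma III.1, the cells of arm $i$ together contribute

$$O(\log L)\cdot\big(KL\log L+L(r\log L+\log^2L)\big)=O(rL\log^3L\,/\,\Delta).$$

Summing over the arms proves the lemma. ∎

*Proof of Theorem V.1:* A phase solves $nL$ linear programs and calls the planner once, which gives the running time.

Assume $\mathcal E$, so that $U_i\ge H_i$ on $[L]$ in every phase. Consider a phase with plan $w$, and let

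$$\mathrm{Reg}=L\cdot\mathrm{OPT}-\mathrm{cyc}_H(w)\in[0,\ L\cdot\mathrm{OPT}].$$

All sums below range over the gaps of $w$. Proposition IV.1 and the definition of surplus give

$$\Big(1-\frac9r\Big)L\cdot\mathrm{OPT}\le\mathrm{cyc}_U(w)\le\Big(1+\frac{40}r\Big)\mathrm{cyc}_H(w)+3\sum d\,\omega_i(d)+\sum d\,x .$$

The plan has at most $L$ gaps, and their total length is $nL$. By Lemmas III.1 and II.2, and since $n=L/r$,

$$3\sum d\,\omega_i(d)\le3\,\mathrm{OPT}\Big(\frac{2L}r+n\Big)+\frac12\sum d\,s_i(d)\le\frac9rL\cdot\mathrm{OPT}+\frac{\mathrm{Reg}}2 .$$

Combining these inequalities with (2),

$$\frac{\mathrm{Reg}}2\le\frac{58}rL\cdot\mathrm{OPT}+\sum d\,x. \tag{8}$$

Inequality (8) remains true if each $x$ is replaced by $\min\{x,L\cdot\mathrm{OPT}\}$, because any term that changes is by itself still at least $\mathrm{Reg}$. Furthermore,

$$\min\{x,L\cdot\mathrm{OPT}\}\le\frac{\mathrm{OPT}}L+\int_{\mathrm{OPT}/L}^{L\cdot\mathrm{OPT}}\mathbf 1[x>\Delta]\,\mathrm d\Delta .$$

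The terms $\mathrm{OPT}/L$ contribute $n\cdot\mathrm{OPT}=L\cdot\mathrm{OPT}/r$ to the right side of (8). Summing over the completed phases and applying Lemma V.2,

$$\sum_{\text{phases}}\mathrm{Reg}\le\frac{118}rT\cdot\mathrm{OPT}+2\int_{\mathrm{OPT}/L}^{L\cdot\mathrm{OPT}}A(\Delta)\,\mathrm d\Delta\le\frac{118}rT\cdot\mathrm{OPT}+O(nrL\log^4L).$$

The last term depends on neither $T$ nor OPT, because the limits of integration have ratio $L^2$.

At most $n+L$ steps lie outside the completed phases, and by (1) they cost at most $n(n+L)$. Let $W\ge0$ be the sum of the conditional mean payouts of all pulls up to time $T$. We have shown that on $\mathcal E$,

$$W\ge(1-118/r)\,T\cdot\mathrm{OPT}-O(n^2r^2\log^4L).$$

The expected total payout equals $\mathbb EW$. By Lemma III.2, this is at least $(1-119/r)\,T\cdot\mathrm{OPT}-O(n^2r^2\log^4L)$. The choice of $r$ completes the proof. ∎

## VI. Lower Bound

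We finish by showing that Theorem V.1 is optimal up to its logarithmic factor, even among algorithms that know $T$ and have unlimited running time.

**Theorem VI.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $T\ge1000n$ and $0\le\varepsilon\le1/320$, and put $\bar\varepsilon=\max\{\varepsilon,(n/T)^{1/3}\}$. Then*

$$c\,\frac{n^2}{\bar\varepsilon^{\,2}}\ \le\ R(n,T,\varepsilon)\ \le\ C\,\frac{n^2}{\bar\varepsilon^{\,2}}\log^4\frac n{\bar\varepsilon}.$$

*Both bounds also hold if $T\cdot\mathrm{OPT}$ is replaced, in the definition of regret, by the best expected total payout in $T$ steps.*

*Proof:* For the upper bound, run Algorithm 1 with parameter $\bar\varepsilon$. If $\bar\varepsilon>\varepsilon$, the change of benchmark adds at most $\bar\varepsilon\,T\cdot\mathrm{OPT}\le\bar\varepsilon\,Tn=n^2/\bar\varepsilon^{\,2}$ to the regret.

For the lower bound we use Assouad's method, with one hidden bit for each of about half of the arms. Reading $1/0$ as $\infty$, let

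$$q=\left\lfloor\min\left\{\frac1{32\varepsilon},\Big(\frac Tn\Big)^{1/3}\right\}\right\rfloor,\qquad m=\lfloor n/2\rfloor,\qquad D=qm,\qquad\mu=\frac{q^3m}{64T}.$$

Then $q\ge10$, $q\ge1/(64\bar\varepsilon)$, $m\ge n/3$ and $\mu\le1/128$.

*The instances.* There is one instance for each $\theta\in\{0,1\}^m$. It has $m$ *filler* arms, which deterministically pay $\mu\min\{d,m\}$. It also has $m$ *test* arms, with

$$H_j(d)=\mu\Big(d-\frac{4\theta_j}q(d-D)_+\Big).$$

Each pull of test arm $j$ independently pays $d$ with probability $H_j(d)/d$, and pays $0$ otherwise. If $n$ is odd, the last arm always pays $0$. These instances satisfy the assumptions of §II.

Consider the schedule that pulls each test arm with $\theta_j=1$ every $D$ steps, pulls each other test arm every $KD$ steps, and cycles through the fillers in all remaining steps. In the long run, each test arm earns $\mu$ per step and each filler pull earns $\mu m=\mu D/q$. Letting $K\to\infty$, and using (1) for the upper bound, we get

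$$2\mu m-\frac\mu q\sum_j\theta_j\ \le\ \mathrm{OPT}\ \le\ 2\mu m. \tag{9}$$

*The cost of a wrong guess.* Fix an algorithm, and let $W$ be the sum of the conditional mean payouts of its pulls up to time $T$. A step that does not pull a test arm earns at most $\mu m$. Hence

$$W\le\mu mT+\sum_{j=1}^m\ \sum_{\text{pulls of test arm }j}\big(H_j(d)-\mu m\big).$$

Call a step *short for $j$* if it lies in the interval $(\tau-d,\tau]$ of a pull of test arm $j$ with $\tau\le T$ and $d\le2D$. Let $Y_j$ be the number of steps in $[T]$ that are not short for $j$.

Spread each term $H_j(d)-\mu m$ evenly over the $d$ steps of its interval. Each of these steps receives

$$\mu-\frac\mu q\cdot\frac{D+4\theta_j(d-D)_+}d ,$$

and steps after the last pull of $j$ receive $0$. There are two cases.

- If $\theta_j=0$, short steps receive at most $\mu-\mu/(2q)$, and other steps at most $\mu$.
- If $\theta_j=1$, short steps receive at most $\mu-\mu/q$, and other steps at most $\mu-2\mu/q$. This is because $D+4(d-D)_+$ is always at least $d$, and is at least $2d$ when $d>2D$.

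Comparing with (9), we obtain

$$T\cdot\mathrm{OPT}-W\ge\frac\mu{2q}\sum_{j=1}^m\big[(1-\theta_j)(T-Y_j)+\theta_jY_j\big]. \tag{10}$$

*The bits cannot be learned.* Fix $j$ and all the other bits. Let $P_0$ and $P_1$ be the laws of the history when $\theta_j=0$ and $\theta_j=1$. The payout distributions differ only at pulls of test arm $j$ with delay greater than $D$, and there are at most $T/D$ such pulls. At each of them, the success probability is $\mu$ under $P_0$ and some $\mu'\in[\mu(1-4/q),\mu]$ under $P_1$. The divergence between these is

$$\mathrm{KL}\big(\mathrm{Ber}(\mu')\,\|\,\mathrm{Ber}(\mu)\big)\le\frac{(\mu-\mu')^2}{\mu(1-\mu)}\le\frac{32\mu}{q^2}.$$

By the chain rule, $\mathrm{KL}(P_1\|P_0)\le32\mu T/(q^3m)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $Y_j\in[0,T]$,

$$\mathbb E_0[T-Y_j]+\mathbb E_1[Y_j]\ge T/2 .$$

Thus, for uniformly random $\theta$, each summand in (10) has expectation at least $T/4$. Some $\theta$ therefore has $T\cdot\mathrm{OPT}-\mathbb EW\ge\mu mT/(8q)$. By (9) and the choice of $q$, we have $\varepsilon T\cdot\mathrm{OPT}\le\mu mT/(16q)$. The $\varepsilon$-regret on this instance is at least

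$$\frac{\mu mT}{16q}=\frac{q^2m^2}{1024}=\Omega\left(\frac{n^2}{\bar\varepsilon^{\,2}}\right).$$

Finally, by (2) and (3), passing to the finite-horizon benchmark does not raise the regret, and lowers it by at most $n\cdot\mathrm{OPT}\le6\mu m^2\le48m^2/1024$. Since $q\ge10$, more than half of the lower bound remains. ∎

When $\varepsilon=0$, the upper bound uses phases of length $L=O(n^{2/3}T^{1/3})$, and we do not claim a running time polynomial in $n$. The planner may instead be replaced by an exact dynamic program over the times at which the arms were last pulled. This takes time $L^{O(n)}$ and, by (3), meets the value guarantee of Proposition IV.1. For each fixed number of arms, the rate $\tilde O(T^{2/3})$ is therefore attained in time polynomial in $T$.

## References

[1] Soumya Basu, Rajat Sen, Sujay Sanghavi, and Sanjay Shakkottai. Blocking bandits. In *NeurIPS*, 2019.

[2] Leonardo Cella and Nicolò Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. In *AISTATS*, 2020.

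[3] Sabyasachi Chatterjee and Subhabrata Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

[4] James Cheshire, Pierre Ménard, and Alexandra Carpentier. The influence of shape constraints on the thresholding bandit problem. In *COLT*, 2020.

[5] Lutz Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449, 2003.

[6] Qing Feng, Tianyi Ma, and Ruihao Zhu. Satisficing regret minimization in bandits: Constant rate and light-tailed distribution. arXiv:2406.06802, 2024.

[7] Leszek Gąsieniec, Ralf Klasing, Christos Levcopoulos, Andrzej Lingas, Jie Min, and Tomasz Radzik. Bamboo garden trimming problem. In *SOFSEM*, 2017.

[8] Robert Holte, Al Mok, Louis Rosier, Igor Tulchinsky, and Donald Varvel. The pinwheel: A real-time scheduling problem. In *Proc. 22nd Hawaii International Conference on System Sciences*, pages 693–702, 1989.

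[9] Nicole Immorlica and Robert Kleinberg. Recharging bandits. In *Proc. 59th FOCS*, 2018.

[10] Robert Kleinberg and Ahan Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

[11] Robert Kleinberg, Aleksandrs Slivkins, and Eli Upfal. Multi-armed bandits in metric spaces. In *Proc. 40th STOC*, 2008.

[12] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] Nadav Merlis and Shie Mannor. Lenient regret for multi-armed bandits. In *AAAI*, 2021.

[14] Cristian Palma Foster and Éva Tardos. Learning in strategic queuing with geometric recharge: From bandits to systems. arXiv:2610.19179, 2026.

[15] Orestis Papadigenopoulos, Constantine Caramanis, and Sanjay Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. In *NeurIPS*, 2022.

[16] Ciara Pike-Burke and Steffen Grünewälder. Recovering bandits. In *NeurIPS*, 2019.

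[17] Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[18] David Simchi-Levi, Zeyu Zheng, and Feng Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.
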